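\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\Hard}{\mathrm{Hard}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Tight Worst-Case Bounds for Augmented Lagrangian and Other Prescribed-Stepsize Methods in Delayed Constrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
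We study how far the guarantees of the model-based augmented Lagrangian method (MALM) of Liu, Xiao and Zhang can be improved. The setting is online convex optimization on a bounded set, with Lipschitz time-varying losses and constraints, horizon $T$, feedback delay $\tau=n-1$ and Slater margin $\eps\ge0$. We prove a lower bound for all methods that take one projected Lagrangian step per round from an average of the last $n$ decisions, with stepsizes and averaging weights fixed in advance. The nonnegative multipliers are arbitrary and may even depend on future data. If such a method guarantees regret $R$, where $2\sqrt{nT}\le R\le c\min\{T,\sqrt{nT}/\eps\}$ for an absolute constant $c$, then its constraint violation is $\Omega(\min\{T\sqrt{n/R},\,nT/(\eps R)\})$ on an affine instance in $\R^3$. A suitably tuned MALM attains this bound. For small $\eps$, we also determine the worst case of MALM up to absolute constants, for every model, every penalty parameter, and every proximal parameter between a large constant and a small multiple of $T/n$. With the original parameters and large $T/n$, the violation is $\Theta(\min\{\sqrt{nT}/\eps,\,n^{1/4}T^{3/4}\})$, where $O(n^{3/2}\sqrt T)$ was known for fixed $\eps>0$, and the hard violation is linear in $T$. Finally, a time-invariant example separates the linearized model from the plain model by a polynomial factor.
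\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} online convex optimization (OCO) \cite{Zi2003}, a player commits to a decision before the convex loss of the round is disclosed. Often a convex constraint is disclosed along with the loss, and both may arrive late. An algorithm is then judged over $T$ rounds by its \textit{regret} against the best fixed feasible decision and by its accumulated \textit{constraint violation}.

Many algorithms for this problem alternate a primal step on a Lagrangian with a multiplier update, and they differ mainly in that update. For a fixed constraint, Mahdavi et al.\ \cite{MJY2012} obtained $O(\sqrt T)$ regret and $O(T^{3/4})$ violation, and Jenatton et al.\ \cite{JHA2016} traded one exponent against the other. For time-varying constraints, saddle-point methods were analyzed in \cite{CLG2017,CL2019}. The virtual-queue method of \cite{NY2017} has $O(\sqrt T)$ bounds for both measures under Slater's condition, with a violation bound that deteriorates as the Slater margin $\eps$ shrinks. The \textit{hard violation}, which allows no cancellation between rounds, was bounded by $O(T^{3/4})$ without Slater's condition in \cite{GLWY2022}, and by $O(\sqrt T)$ with it in \cite{Yi2023}. Sinha and Vaze \cite{SV2024} reached $O(\sqrt T\log T)$ without Slater's condition by combining an exponential multiplier with a data-dependent stepsize; see also \cite{YLL2026}.

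For feedback delayed by $\tau$ rounds, Cao et al.\ \cite{CZP2021} proved $O(\sqrt{\tau T})$ regret and $O(\tau^{1/4}T^{3/4})$ violation. Wang et al.\ \cite{WLDBA2021} used two proximal centers and obtained bounds in terms of the variation of the constraints. Liu, Xiao and Zhang \cite{LXZ2022} introduced the model-based augmented Lagrangian method (MALM) and proved $O(\sqrt{\tau T})$ regret and $O(\tau^{3/2}\sqrt T)$ violation under Slater's condition. Their violation bound falls behind that of \cite{CZP2021} for long delays. Their experiments showed no such crossover, and they suggested that the bound might be loose.

Less is known about lower bounds. An $\Omega(\sqrt T)$ bound in a dimension growing with $T$ appears in \cite{SV2024}, and the hard violation bound of the algorithm given there was shown to be tight in \cite{VS2025}. The work closest to ours is that of Balasundaram et al.\ \cite{BMV2026}. They proved an $\Omega(T^{(d-1)/(2d)})$ bound in dimension $d$ for gradient descent followed by projection onto all past constraints, using half-spaces with turning normals. None of these bounds exceeds the order $\sqrt T\log T$. They do not tell whether a better multiplier rule could remove the exponent $3/4$ or the factor $1/\eps$.

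We show that no multiplier rule can, as long as the primal stepsizes are prescribed. Let $n=\tau+1$. For a bounded decision set and Lipschitz convex functions, our contributions are the following.
\begin{itemize}
\item We consider methods that take one projected Lagrangian step per round from a fixed average of the last $n$ decisions, with stepsizes chosen in advance and arbitrary nonnegative multipliers. For regret budgets $2\sqrt{nT}\le R\le c\min\{T,\sqrt{nT}/\eps\}$, the best worst-case violation in this class is of order
\[
\min\big\{T\sqrt{n/R},\ nT/(\eps R)\big\}.
\]
The lower bound holds in $\R^3$ with one affine constraint per round (Theorem~\ref{th:barrier}), and MALM attains it (Theorem~\ref{th:frontier}). It does not apply to data-dependent stepsizes, or to steps along the normals of several past constraints.

\item We find the worst-case regret, violation and hard violation of MALM up to absolute constants (Theorem~\ref{th:exact}). The two violation formulas hold for $\eps\le1/48$, every model, every penalty parameter $\sigma$, and proximal parameters $36\le\alpha\le T/(320n)$. Outside this range of $\alpha$ the regret is linear. For the parameters of \cite{LXZ2022}, fixed $\eps\in(0,1/48]$ and large $T/n$, the true exponent of the delay in the violation is $1/2$ rather than $3/2$.

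\item The worst case of MALM has the same order for all models, but the model matters when the constraint is time-invariant. With $\eps=0$, $\alpha=\sqrt{T/n}$, $\sigma\ge T$ and large $T/n$, one instance gives violation $\Omega(n^{1/4}T^{3/4})$ for the linearized model and $O(n)$ for the plain model (Theorem~\ref{th:model}).
\end{itemize}

Section~\ref{sec:upper} states the problem and sharpens the upper bounds for MALM. Section~\ref{sec:lower} proves the lower bound for prescribed stepsizes. Section~\ref{sec:exact} determines the worst case of MALM and compares models. Section~\ref{sec:conclusion} concludes.

\section{Upper Bounds for the Augmented Lagrangian Method}\label{sec:upper}
\subsection{Problem Statement}
At round $t\in[T]:=\{0,\dots,T-1\}$ the player submits $x_t\in\cC$. The loss $f_t$ and the constraints $g_t=(g_t^{(1)},\dots,g_t^{(p)})$ arrive $\tau\ge0$ rounds later. The first decision that can use them is $x_{t+n}$, where $n=\tau+1$. Let $x^*$ minimize $\sum_{t\in[T]}f_t$ over the points of $\cC$ that satisfy $g_t\le0$ for all $t\in[T]$. We measure
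\[
\Reg=\sum_{t\in[T]}[f_t(x_t)-f_t(x^*)],\qquad
\Vio=\max_i\sum_{t\in[T]}g_t^{(i)}(x_t),\qquad
\Hard=\sum_{t\in[T]}\max_i\,[g_t^{(i)}(x_t)]_+ .
\]
The first two are the measures of \cite{LXZ2022}, and $\Vio\le\Hard$.

\begin{assumption}\label{as:set}
$\cC$ is a compact convex subset of a finite-dimensional Hilbert space $\cX$, with diameter at most $D$.
\end{assumption}
\begin{assumption}\label{as:lip}
The functions $f_t,g_t^{(i)}:\cX\to\R$ are convex. At points of $\cC$, their subgradients have norm at most $\kappa_f$ and $\kappa_g$, respectively.
\end{assumption}
\begin{assumption}\label{as:slater}
There are $\widehat x\in\cC$ and $\eps\ge0$ with $g_t^{(i)}(\widehat x)\le-\eps$ for all $t$ and $i$.
\end{assumption}

The case $\eps=0$ asks only for feasibility, and then any term with $\eps$ in the denominator is read as $+\infty$. For $\eps\in[0,1]$, let $\cP_\eps$ be the set of instances that satisfy these assumptions with $D=2$, $\kappa_f=1$ and $\kappa_g=2$, in any dimension and with any $p$. Other constants reduce to these by rescaling $x$, $f_t$ and $g_t$. The rates will be expressed through
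\[
\psi(s):=\min\{1,\ \sqrt s,\ s/\eps\},\qquad s>0 .
\]
We write $A\asymp A'$ when $A/A'$ lies between two positive absolute constants.

\subsection{The Algorithm and Its Models}
MALM replaces $f_t$ and $g_t$ by models $F_t$ and $G_t$ built at $x_t$, in the sense of Asi and Duchi \cite{AD2019}.
\begin{assumption}\label{as:model}
$F_t$ and $G_t^{(i)}$ are continuous and convex on $\cC$. There are $u_t\in\partial f_t(x_t)$ and $v_t^{(i)}\in\partial g_t^{(i)}(x_t)$ such that, for all $x\in\cC$,
\[
f_t(x_t)+\ip{u_t}{x-x_t}\le F_t(x)\le f_t(x),\qquad
g_t^{(i)}(x_t)+\ip{v_t^{(i)}}{x-x_t}\le G_t^{(i)}(x)\le g_t^{(i)}(x).
\]
\end{assumption}
These are the inequalities on which the analysis in \cite{LXZ2022} rests, and all four models proposed there satisfy them. The \textit{linearized model} is the lower end, and the \textit{plain model} is the upper end. Every model of an affine function equals that function on $\cC$.

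Given $\alpha,\sigma>0$, MALM starts from $x_0=\dots=x_{n-1}\in\cC$ and $\lambda_0=0$. For $t\in[T]$ it sets
\begin{align}
x_{t+n}&=\argmin_{x\in\cC}\Big\{F_t(x)+\frac1{2\sigma}\big\|[\lambda_t+\sigma G_t(x)]_+\big\|^2+\frac\alpha2\|x-x_t\|^2\Big\},\label{eq:primal}\\
\lambda_{t+1}&=[\lambda_t+\sigma G_t(x_{t+n})]_+ .\label{eq:dual}
\end{align}
This is Algorithm~2 of \cite{LXZ2022}, with the multiplier index shifted by $\tau$. The points $x_T,\dots,x_{T+n-1}$ are never played.

\subsection{Performance Analysis}
Assumptions~\ref{as:set}--\ref{as:model} hold throughout this subsection. Put
\[
\Delta_t=\|x_{t+n}-x_t\|,\qquad
E_t=\frac{\|\lambda_{t+1}\|^2-\|\lambda_t\|^2+\|\lambda_{t+1}-\lambda_t\|^2}{2\sigma},\qquad
B=2\kappa_fD+\frac{n\alpha D^2}{2T}.
\]
The first lemma is the usual inequality for the proximal method of multipliers \cite{Ro1976}. It is written with the new multiplier $\lambda_{t+1}$, so no error term proportional to $\sigma$ appears.

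\begin{lemma}\label{lem:step}
For all $t\in[T]$ and $x\in\cC$,
\begin{equation}\label{eq:step}
f_t(x_t)-f_t(x)-\kappa_f\Delta_t+\frac\alpha2\Delta_t^2+E_t
\le\ip{\lambda_{t+1}}{g_t(x)}+\frac\alpha2\big(\|x-x_t\|^2-\|x-x_{t+n}\|^2\big).
\end{equation}
Moreover, $\alpha\Delta_t\le\kappa_f+\kappa_g\|\lambda_{t+1}\|_1$.
\end{lemma}
\begin{proof}
Write $x^+=x_{t+n}$. The function $r\mapsto\|[\lambda_t+\sigma r]_+\|^2/(2\sigma)$ is nondecreasing in each coordinate, and its gradient at $G_t(x^+)$ is $\lambda_{t+1}$. Compare the objective in (\ref{eq:primal}) at $x^+$ and at $x^++s(x-x^+)$, use the convexity of $F_t$ and $G_t$, divide by $s$ and let $s\downarrow0$. This gives
\begin{equation}\label{eq:opt}
F_t(x^+)-F_t(x)+\ip{\lambda_{t+1}}{G_t(x^+)-G_t(x)}\le\alpha\ip{x^+-x_t}{x-x^+}.
\end{equation}
The right side equals $\frac\alpha2(\|x-x_t\|^2-\|x-x^+\|^2-\Delta_t^2)$. Whenever $\lambda^{(i)}_{t+1}>0$, we have $\sigma G_t^{(i)}(x^+)=\lambda^{(i)}_{t+1}-\lambda_t^{(i)}$. Hence $\ip{\lambda_{t+1}}{G_t(x^+)}=E_t$. Assumption~\ref{as:model} gives
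\begin{equation}\label{eq:lower-model}
F_t(x^+)\ge f_t(x_t)-\kappa_f\Delta_t,\qquad G_t^{(i)}(x^+)\ge g_t^{(i)}(x_t)-\kappa_g\Delta_t .
\end{equation}
Together with $F_t\le f_t$ and $G_t\le g_t$, these facts turn (\ref{eq:opt}) into (\ref{eq:step}). Taking $x=x_t$ in (\ref{eq:opt}) and using (\ref{eq:lower-model}) yields $\alpha\Delta_t^2\le(\kappa_f+\kappa_g\|\lambda_{t+1}\|_1)\Delta_t$.
\end{proof}

The next lemma controls both the sum and the peak of the multipliers, by a drift argument as in \cite{NY2017,LXZ2022}.

\begin{lemma}\label{lem:energy}
For $0\le s\le T$,
\begin{equation}\label{eq:energy}
\frac{\|\lambda_s\|^2}{2\sigma}+\sum_{t<s}\Big(\frac\alpha2\Delta_t^2+\eps\|\lambda_{t+1}\|_1+\frac{\|\lambda_{t+1}-\lambda_t\|^2}{2\sigma}\Big)\le BT,
\end{equation}
and $\|\lambda_s\|\le2\kappa_fD/\eps+D\sqrt{n\alpha\sigma}$.
\end{lemma}
\begin{proof}
Take $x=\widehat x$ in (\ref{eq:step}) and sum over $r\le t<s$. The squared distances telescope with lag $n$, leaving at most $n$ positive terms. Thus
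\[
\sum_{t=r}^{s-1}\Big(\frac\alpha2\Delta_t^2+\eps\|\lambda_{t+1}\|_1+E_t\Big)\le2\kappa_fD(s-r)+\frac{n\alpha D^2}2 .
\]
The choice $r=0$ gives (\ref{eq:energy}). Now let $r\le s$ be the last index with $\eps\|\lambda_r\|\le2\kappa_fD$. Then $\eps\|\lambda_{t+1}\|_1>2\kappa_fD$ for $r\le t<s$, so $\|\lambda_s\|^2\le\|\lambda_r\|^2+n\alpha\sigma D^2$.
\end{proof}

\begin{theorem}\label{th:upper}
Suppose Assumptions~\ref{as:set}--\ref{as:model} hold, and let $\alpha,\sigma>0$. For every $x\in\cC$ that satisfies all the constraints,
\begin{equation}\label{eq:reg}
\sum_{t\in[T]}[f_t(x_t)-f_t(x)]\le\frac{\kappa_f^2T}{2\alpha}+\frac{n\alpha}2\|x-x_0\|^2 .
\end{equation}
With $M=\kappa_gT\min\{\sqrt{2B/\alpha},\,(\kappa_f+\kappa_gB/\eps)/\alpha\}$,
\[
\Vio\le M+\min\Big\{\sqrt{\frac{2BT}\sigma},\ \frac{2\kappa_fD}{\eps\sigma}+D\sqrt{\frac{n\alpha}\sigma}\Big\},\qquad
\Hard\le M+T\min\Big\{\sqrt{\frac{2B}\sigma},\ \frac B{\eps\sigma}\Big\}.
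\]
In particular, on $\cP_\eps$ we have $\Reg\le2n\alpha+T/(2\alpha)$, and if $n\alpha\le T/2$, then
\begin{equation}\label{eq:normalized}
\Vio\le22T\psi\Big(\frac1\alpha\Big)+4T\psi\Big(\frac1{\sigma T}\Big)+2\sqrt{\frac{n\alpha}\sigma},\qquad
\Hard\le22T\psi\Big(\frac1\alpha\Big)+5T\psi\Big(\frac1\sigma\Big).
\end{equation}
\end{theorem}
\begin{proof}
To get (\ref{eq:reg}), sum (\ref{eq:step}) and use $\ip{\lambda_{t+1}}{g_t(x)}\le0$, $\sum_tE_t\ge0$ and $\kappa_f\Delta_t-\frac\alpha2\Delta_t^2\le\kappa_f^2/(2\alpha)$.

By (\ref{eq:energy}) and the Cauchy--Schwarz inequality, $\sum_t\Delta_t\le T\sqrt{2B/\alpha}$. By Lemma~\ref{lem:step} and (\ref{eq:energy}), also $\alpha\sum_t\Delta_t\le\kappa_fT+\kappa_gBT/\eps$. Hence $\kappa_g\sum_t\Delta_t\le M$. From (\ref{eq:dual}) and (\ref{eq:lower-model}),
\[
g_t^{(i)}(x_t)\le\kappa_g\Delta_t+\big(\lambda_{t+1}^{(i)}-\lambda_t^{(i)}\big)/\sigma .
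\]
Summing gives $\Vio\le M+\|\lambda_T\|/\sigma$, and Lemma~\ref{lem:energy} bounds $\|\lambda_T\|$ in the two required ways. Taking positive parts before summing gives
\[
\Hard\le M+\frac1\sigma\sum_t\min\{\|\lambda_{t+1}-\lambda_t\|,\ \|\lambda_{t+1}\|_1\},
\]
and we apply (\ref{eq:energy}) and the Cauchy--Schwarz inequality again. On $\cP_\eps$ with $n\alpha\le T/2$ we have $B\le5$. Also $g_t^{(i)}\le\kappa_gD=4$ on $\cC$, which covers the cases where $\psi=1$. This proves (\ref{eq:normalized}).
\end{proof}

\begin{remark}
The regret bound does not involve $\sigma$, and none of the bounds involves $p$. In \cite{LXZ2022}, the term $\sum_t\Delta_t$ is estimated through a uniform bound on the multipliers, which grows with the delay. Only their average is needed, and by (\ref{eq:energy}) it is at most $B/\eps$. This is where a factor $n$ is saved.
\end{remark}

\section{A Lower Bound for Methods with Prescribed Stepsizes}\label{sec:lower}
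\subsection{The Class of Methods}
We restrict a method only through its behavior on affine data. Let $\Pi_\cC$ denote the projection onto $\cC$.

\begin{definition}\label{def:class}
A method has \textit{prescribed stepsizes} if, before seeing any data, it fixes a point $x_0=\dots=x_{n-1}\in\cC$, weights $\beta_1,\dots,\beta_n\ge0$ with sum $1$, and stepsizes $\eta_0,\dots,\eta_{T-1}\ge0$, with the following property. Whenever $p=1$ and all $f_t,g_t$ are affine, with gradients $u_t,v_t$, its decisions satisfy
\begin{equation}\label{eq:class}
x_{t+n}=\Pi_\cC\big(\bar x_t-\eta_tu_t-\mu_tv_t\big),\qquad \bar x_t=\sum_{\ell=1}^n\beta_\ell\,x_{t+n-\ell},\qquad t\in[T],
\end{equation}
for some numbers $\mu_t\ge0$.
\end{definition}

The fixed quantities may depend on $\cC$, $T$, $\tau$ and $\eps$, and the stepsizes need not be monotone. The numbers $\mu_t$ may depend on the whole instance, including its future. We write $m=\sum_\ell\ell\beta_\ell\in[1,n]$ for the mean lag of the center $\bar x_t$.

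Any update that minimizes $\ip{u_t}{x}+\phi_t(g_t(x))+\|x-\bar x_t\|^2/(2\eta_t)$ over $\cC$, with $\phi_t:\R\to\R$ convex and nondecreasing, has the form (\ref{eq:class}). This covers linear, quadratic, rectified and exponential penalties. In particular, MALM with any model belongs to the class, with
\begin{equation}\label{eq:malm-class}
\beta_n=1,\qquad\eta_t=1/\alpha,\qquad\mu_t=\lambda_{t+1}/\alpha,
\end{equation}
as (\ref{eq:opt}) shows. With parameters fixed in advance, so do the gradient-based methods of \cite{MJY2012,JHA2016,CLG2017,CL2019,NY2017,GLWY2022} for $n=1$. The method of \cite{CZP2021} has $\beta_1=1$. The method of \cite{WLDBA2021}, started from equal points, puts its weight on the lags $1$ and $n$.

\subsection{A Rotating Instance}
Write points of $\R^3$ as $x=(y,z)$ with $y\in\R^2$, and call $z$ the height. The decision set is the truncated cone
\[
\cK=\{(y,z):\ \|y\|\le z\le1\},
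\]
which has diameter $2$. Given the weights $\beta$, Lemma~\ref{lem:freq} in the appendix provides unit vectors $w_t\in\R^2$, $t\in\mathbb Z$, and a number $\gamma$ such that
\begin{equation}\label{eq:eigen}
\sum_{\ell=1}^n\beta_\ell\,w_{t+\ell}-w_t=\gamma\,w_{t+n},\qquad \frac{2m}{5n}\le\gamma\le\frac{\pi m}n .
\end{equation}
For $\theta\in(0,1]$, the \textit{rotating instance} is
\begin{equation}\label{eq:instance}
f_t(y,z)=-z,\qquad g_t(y,z)=\ip{w_t}{y}+\theta\big(z-\tfrac18\big).
\end{equation}
It belongs to $\cP_\eps$ when $\theta\ge8\eps$, with $\widehat x=0$. The point $x^\circ=(0,\frac18)$ is feasible.

The instance builds on the classical zigzag of gradient methods in a narrow valley. The loss pushes the decision upward, and the constraint normal is almost horizontal. To cancel a push of size $\eta$, the method must move horizontally by $\eta/\theta$. By (\ref{eq:eigen}), the normal turns at just the speed that makes this motion count as violation once the delay has passed. The set $\cK$ widens upward, so that the projection cannot help to cancel the push. The next lemma expresses this in a form that does not contain the multiplier.

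\begin{lemma}\label{lem:cone}
Let $\bar x=(\bar y,\bar z)\in\cK$, $\|w\|=1$, $\theta\in(0,1]$ and $\eta,\mu\ge0$. If $(y,z)=\Pi_\cK\big(\bar x+\eta(0,1)-\mu(w,\theta)\big)$, then
\[
z-\bar z+\theta\ip{w}{\bar y-y}\ge\eta\,\mathbf 1\{z<1\}.
\]
\end{lemma}
\begin{proof}
Suppose $z<1$, and let $e=(-\theta w,1)$. For small $s>0$ the point $(y,z)+se$ lies in $\cK$, because $\|y-s\theta w\|\le z+s\le1$. The variational inequality of the projection therefore gives
\[
\ip{(y,z)-\bar x}{e}\ge\ip{\eta(0,1)-\mu(w,\theta)}{e}=\eta,
\]
since $e$ is orthogonal to $(w,\theta)$. This is the claim.

Suppose $z=1$. Then $z\ge\bar z$, and $y$ is the projection of $\bar y-\mu w$ onto the unit disc. The disc contains $\bar y$, so $\|\bar y-y\|^2\le\mu\ip{w}{\bar y-y}$. Hence $\ip{w}{\bar y-y}\ge0$ if $\mu>0$, and $y=\bar y$ if $\mu=0$.
\end{proof}

For a sequence $x_t=(y_t,z_t)$ generated by (\ref{eq:class}) on the rotating instance, put
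\[
P=\sum_{t\in[T]}\ip{w_t}{y_t},\qquad Z=\sum_{t\in[T]}\big(z_t-\tfrac18\big),\qquad A=\sum_{t\in[T]}\eta_t\mathbf 1\{z_{t+n}<1\}.
\]
Then $\Vio=P+\theta Z$, and $-Z$ is the regret against $x^\circ$. In particular, $-Z\le\Reg$.

\begin{lemma}\label{lem:sum}
For every choice of $\mu_t\ge0$,
\begin{equation}\label{eq:P}
P\ge\frac n\theta\Big(\frac A{\pi m}-10\Big).
\end{equation}
\end{lemma}
\begin{proof}
Write $\bar x_t=(\bar y_t,\bar z_t)$. Summing Lemma~\ref{lem:cone} over $t\in[T]$ gives
\begin{equation}\label{eq:summed}
A\le\sum_{t\in[T]}(z_{t+n}-\bar z_t)+\theta S,\qquad S:=\sum_{t\in[T]}\ip{w_t}{\bar y_t-y_{t+n}}.
\end{equation}
Heights lie in $[0,1]$, so $\sum_t(z_{t+n}-z_{t+n-\ell})\le\ell$. The first sum in (\ref{eq:summed}) is therefore at most $m$.

Since $\|y_t\|\le1$, shifting a summation range by $\ell$ changes at most $2\ell$ terms of size at most $1$. Hence
\[
\sum_{t\in[T]}\ip{w_t}{y_{t+n-\ell}}\le\sum_{t\in[T]}\ip{w_{t+\ell}}{y_{t+n}}+2\ell .
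\]
Average over $\ell$ with the weights $\beta_\ell$, apply (\ref{eq:eigen}), and shift once more:
\[
S\le\gamma\sum_{t\in[T]}\ip{w_{t+n}}{y_{t+n}}+2m\le\gamma(P+2n)+2m .
\]
As $\theta\le1$, (\ref{eq:summed}) now gives $A\le3m+\theta\gamma(P+2n)$. The two bounds on $\gamma$ yield
\[
P\ge\frac A{\theta\gamma}-\frac{3m}{\theta\gamma}-2n\ge\frac{nA}{\pi m\theta}-\frac{15n}{2\theta}-2n,
\]
which implies (\ref{eq:P}).
\end{proof}

\subsection{Performance Analysis}
Fix a number $a$ with
\begin{equation}\label{eq:a}
0<a\le\tfrac12,\qquad aT\ge320n .
\end{equation}
Call an index $t$ \textit{fast} if $\eta_t\ge am/n$, and \textit{slow} otherwise. We show that many fast indices force violation and that many slow indices force regret.

\begin{lemma}\label{lem:fast}
Suppose (\ref{eq:a}) holds, at least $T/2$ indices are fast, and $\sqrt a\le\theta\le1$. Then, on the rotating instance,
\[
\Vio\ge\frac{aT}{32\theta}-\theta[-Z]_+ .
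\]
\end{lemma}
\begin{proof}
First let $Z>T/16$. By (\ref{eq:P}), $A\ge0$ and $\theta^2\ge a$,
\[
\Vio=P+\theta Z\ge\frac{aT/16-10n}\theta\ge\frac{aT}{32\theta}.
\]
Now let $Z\le T/16$. By (\ref{eq:a}), $n\le T/16$. The number of $t\in[T]$ with $z_{t+n}=1$ is at most
\[
n+\sum_{t\in[T]}z_t=n+\frac T8+Z\le\frac T4 .
\]
So at least $T/4$ fast indices contribute to $A$, and $A\ge amT/(4n)$. By (\ref{eq:P}),
\[
P\ge\frac{aT/(4\pi)-10n}\theta\ge\frac{aT}{32\theta}.
\]
Adding $\theta Z$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:slow}
Suppose (\ref{eq:a}) holds and more than $T/2$ indices are slow. Then, for every $\eps\in[0,1]$, some affine instance in $\cP_\eps$ with $\cC=\cK$ and $p=1$ has $\Reg\ge n/(24a)$.
\end{lemma}
\begin{proof}
Let $L=\lfloor n/(2a)\rfloor$, so that $n/(4a)\le L\le T/640$. Cut $[T]$ into blocks of length $L$ and a shorter remainder. The full blocks contain at least $T/3$ slow indices. Hence some block $I=\{t_0,\dots,t_0+L-1\}$ contains a set $J$ of at least $L/3$ slow indices.

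Choose $u=\pm(1,0,0)$ with $\ip{u}{x_0}\ge0$. Let $g_t\equiv-\eps$ for all $t$. Let $f_t(x)=\ip ux$ for $t\in J$, and $f_t\equiv0$ otherwise. The minimum of $\ip u\cdot$ on $\cK$ is $-1$. With $d_s=\|x_s-x_0\|$, it follows that
\[
\Reg\ge|J|-\sum_{s\in I}d_s .
\]
We have $d_s=0$ for $s<t_0+n$. Since $v_t=0$ and the projection is nonexpansive,
\[
d_{t+n}-\sum_\ell\beta_\ell d_{t+n-\ell}\le\frac{am}n\mathbf 1\{t\in J\}.
\]
Summing over $t_0\le t\le r$ gives, for each $r\in I$,
\[
\sum_\ell\beta_\ell\sum_{j=0}^{\ell-1}d_{r+n-j}\le\frac{am}n|J| .
\]
Now sum over $r\in I$. If $s\in I$, $s\ge t_0+n$ and $0\le j<n$, then $r=s-n+j$ lies in $I$. So each such $d_s$ appears with total weight $\sum_\ell\ell\beta_\ell=m$. Therefore $\sum_{s\in I}d_s\le La|J|/n\le|J|/2$, and $\Reg\ge|J|/2\ge L/6\ge n/(24a)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:barrier}
Let $0\le\eps\le1/8$ and
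\[
n\le R\le\min\Big\{\frac T{8000},\ \frac{\sqrt{nT}}{320\,\eps}\Big\}.
\]
Suppose a method with prescribed stepsizes has $\Reg\le R$ on all affine instances in $\cP_\eps$ with $\cC=\cK$ and $p=1$. Then on one of these instances
\[
\Vio\ge\frac1{12800}\min\Big\{T\sqrt{\frac nR},\ \frac{nT}{\eps R}\Big\}.
\]
\end{theorem}
\begin{proof}
Set $a=n/(25R)$, which satisfies (\ref{eq:a}). Since $n/(24a)>R$, Lemma~\ref{lem:slow} shows that at least $T/2$ indices are fast. Take the rotating instance with $\theta=\max\{8\eps,\sqrt a\}\le1$. As $-Z\le\Reg\le R$, Lemma~\ref{lem:fast} gives
\[
\Vio\ge\frac{aT}{32\theta}-\theta R .
\]
We claim that $\theta^2R\le aT/64$. If $\theta^2=a$, this follows from $R\le T/64$. If $\theta=8\eps$, then $64\eps^2R\le nT/(1600R)=aT/64$. Thus $\Vio\ge aT/(64\theta)$. Finally,
\[
\frac a\theta=\min\Big\{\frac15\sqrt{\frac nR},\ \frac n{200\,\eps R}\Big\},
\]
and the bound follows.
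\end{proof}

The next theorem shows that the bound is attained, and that the restriction $R=O(\sqrt{nT}/\eps)$ is necessary. Part (ii) uses the constraint tightening of \cite{MJY2012}.

\begin{theorem}\label{th:frontier}
Let $\eps\in[0,1]$, and use any model satisfying Assumption~\ref{as:model}. The following hold on $\cP_\eps$.
\begin{itemize}
\item[(i)] If $2\sqrt{nT}\le R\le T$, then MALM with $\alpha=R/(4n)$ and any $\sigma\ge\alpha$ has $\Reg\le R$ and $\Vio\le\Hard\le108\,T\psi(n/R)$.
\item[(ii)] If $42\sqrt{nT}/\eps\le R\le T$, then MALM with $\sigma\ge\alpha=R/(8n)$, applied to the constraints $g_t^{(i)}+\delta$ with $\delta=432n/(\eps R)$, has $\Reg\le R$ and $\Vio\le0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Theorem~\ref{th:upper} gives $\Reg\le R/2+2nT/R\le R$ and $\Hard\le27T\psi(4n/R)\le108T\psi(n/R)$.

(ii) The hypothesis gives $nT\le\eps^2R^2/1764$, so $\delta/\eps\le432R/(1764T)<1/2$. The tightened constraints therefore have margin at least $\eps/2$. By (\ref{eq:normalized}), their violation is at most $54T/(\eps\alpha)=\delta T$. Hence $\Vio\le0$ for the original constraints.

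The point $(1-\delta/\eps)x^*+(\delta/\eps)\widehat x$ satisfies the tightened constraints, and its total loss exceeds that of $x^*$ by at most $2T\delta/\eps$. By (\ref{eq:reg}),
\[
\Reg\le\frac R4+\frac{4nT}R+\frac{864nT}{\eps^2R}\le\Big(\frac14+\frac{868}{1764}\Big)R\le R .\qedhere
\]
\end{proof}

\begin{remark}
Take $R=C\sqrt{nT}$ for a fixed $C\ge2$, with $\eps\le1/(320C)$ and $T\ge(8000C)^2n$. Up to factors depending on $C$, the best violation attainable with prescribed stepsizes is then
\[
\min\{n^{1/4}T^{3/4},\ \sqrt{nT}/\eps\}.
\]
So within this class, neither the order obtained in \cite{CZP2021} for problems without a Slater margin nor the factor $1/\eps$ can be improved by redesigning the multiplier. We have not tried to optimize the numerical constants.
\end{remark}

\begin{remark}
The hypothesis on the stepsizes cannot be dropped. Run $n$ interleaved copies, as in \cite{WO2002}, of the algorithm of \cite{SV2024}. The result has the form (\ref{eq:class}) with data-dependent $\eta_t$. By the guarantees in \cite{SV2024}, it has regret $O(\sqrt{nT})$ and hard violation $O(\sqrt{nT}\log T)$ even for $\eps=0$. Theorem~\ref{th:barrier} shows that the adaptive stepsize is essential to that result: no multiplier rule, exponential or otherwise, achieves it with a prescribed schedule.
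\end{remark}

\section{The Worst Case of the Augmented Lagrangian Method}\label{sec:exact}
\subsection{Dependence on the Parameters}
Fix $T$, $\tau$, $\alpha$, $\sigma$, and any rule for building models that satisfy Assumption~\ref{as:model}. Let $\Reg^*$, $\Vio^*$ and $\Hard^*$ be the suprema of the three measures for MALM, taken over $\cP_\eps$ and over initial points.

\begin{theorem}\label{th:exact}
If $T\ge2n$ and $\eps\in[0,1]$, then for all $\alpha,\sigma>0$,
\[
\Reg^*\asymp\min\{T,\ n\alpha+T/\alpha\}.
\]
If moreover $\eps\le1/48$ and $36\le\alpha\le T/(320n)$, then for all $\sigma>0$,
\[
\Vio^*\asymp\min\Big\{T,\ T\psi\Big(\frac1\alpha\Big)+T\psi\Big(\frac1{\sigma T}\Big)+\sqrt{\frac{n\alpha}\sigma}\Big\},\qquad
\Hard^*\asymp T\psi\Big(\frac1{\min\{\alpha,\sigma\}}\Big).
\]
The lower bounds are attained on affine instances with $p=1$ in dimension at most three.
\end{theorem}
\begin{proof}
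The upper bounds follow from Theorem~\ref{th:upper} and the trivial bounds $\Reg\le2T$ and $\Vio\le4T$. For the lower bounds we give one instance for each term. All are affine, so the model is irrelevant and (\ref{eq:malm-class}) applies. Except in Step~2, we take $\cC=[-1,1]$.

\textit{Step 1: regret.} Let $g_t\equiv-\eps$. With $f_t(x)=x$ and $x_0=1$, we have $x_t\ge0$ whenever $\lfloor t/n\rfloor\le\alpha$. Hence $\Reg\ge\min\{T,n\alpha\}$.

Next take $f_t(x)=(-1)^{\lfloor t/n\rfloor}x$ and $x_0=0$. Then $x_t\ge0$ when $\lfloor t/n\rfloor$ is even, and $x_t=-\min\{1,1/\alpha\}$ when it is odd. At least $(T-n)/2\ge T/4$ rounds are of the second kind. Comparing with the decision $0$ gives $\Reg\ge\frac T4\min\{1,1/\alpha\}$.

\textit{Step 2: the term $T\psi(1/\alpha)$.} Use the rotating instance with $x_0=x^\circ$, $a=1/\alpha$ and $\theta=\max\{8\eps,\sqrt a\}\le1/6$. Condition (\ref{eq:a}) holds, and all indices are fast because $m=n$. Applying (\ref{eq:reg}) with $x=x^\circ$ gives $-Z\le aT/2$. By Lemma~\ref{lem:fast},
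\begin{equation}\label{eq:alpha-term}
\Hard\ge\Vio\ge\frac{aT}{32\theta}-\frac{\theta aT}2\ge\frac{aT}{64\theta}\ge\frac T{512}\psi\Big(\frac1\alpha\Big).
\end{equation}

\textit{Step 3: the terms $T\psi(1/(\sigma T))$ and $T\psi(1/\sigma)$.} Given $s>0$, put $s'=\min\{s,1\}$, $\theta=\max\{\eps,\sqrt{s'}\}$ and $\delta=s'/\theta$. Then $\delta=\psi(s)\le\theta\le1$. Take
\[
x_0=1,\qquad f_t(x)=-x,\qquad g_t(x)=\theta(x-1)+\xi_t\delta,\qquad\xi_t\in\{-1,1\}.
\]
We have $g_t(-1)\le-\theta\le-\eps$, so this instance lies in $\cP_\eps$. If $x_t=1$, the derivative of the objective in (\ref{eq:primal}) at $x=1$ is $-1+\theta[\lambda_t+\sigma\xi_t\delta]_+$. When this is nonpositive, $x_{t+n}=1$.

For $s=1/(\sigma T)$ and $\xi_t\equiv1$, induction gives $x_t=1$ and $\lambda_t=\sigma\delta t$, because $\theta\sigma\delta T\le1$. Hence $\Vio=T\psi(1/(\sigma T))$. For $s=1/\sigma$ and $\xi_t=(-1)^t$, we again have $x_t=1$, with $\lambda_t$ alternating between $0$ and $\sigma\delta\le1/\theta$. Hence $\Hard\ge\frac T2\psi(1/\sigma)$.

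\textit{Step 4: the term $\sqrt{n\alpha/\sigma}$.} Let $k=\min\{T,\lfloor\sqrt{n\alpha/(2\sigma)}\rfloor\}$, $x_0=1$ and $f_t\equiv0$. Let $g_t(x)=x-1$ for $t<T-k$, and $g_t(x)=x$ for $t\ge T-k$. The point $-1$ has margin $1$.

The data before round $T-k$ leave the decision at $1$ and the multiplier at $0$. Afterwards $\lambda_{t+1}\le\sigma k$, so $x_{t+n}\ge x_t-\sigma k/\alpha$. Each played decision results from at most $k/n$ such updates. It is therefore at least $1-\sigma k^2/(n\alpha)\ge1/2$, and $\Vio\ge k/2$. The rounding in $k$ is absorbed by (\ref{eq:alpha-term}), since $T\psi(1/\alpha)\ge T/\alpha\ge1$.
\end{proof}

The choice made in \cite{LXZ2022} is $\alpha=\sqrt{T/n}$ and $\sigma=1/\alpha$. For these values, $1/(\sigma T)\le1/\alpha$, $\sqrt{n\alpha/\sigma}=\sqrt T\le T\psi(1/\alpha)$ and $\psi(1/\sigma)=1$. Theorem~\ref{th:exact} then reads as follows.

\begin{corollary}
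Let $\alpha=\sqrt{T/n}$, $\sigma=\sqrt{n/T}$, $T\ge320^2n$ and $0\le\eps\le1/48$. For every model satisfying Assumption~\ref{as:model},
\[
\Reg^*\asymp\sqrt{nT},\qquad\Vio^*\asymp\min\big\{\sqrt{nT}/\eps,\ n^{1/4}T^{3/4}\big\},\qquad\Hard^*\asymp T .
\]
\end{corollary}

\begin{remark}
This settles the question raised in \cite{LXZ2022}. In the stated range, the violation of MALM is never of larger order than the bound of \cite{CZP2021}, so there is no crossover at long delays. The original penalty parameter is, however, too small to control the hard violation. Raising it to any $\sigma\ge\alpha$ leaves the regret bound unchanged and brings $\Hard^*$ down to the order of $\Vio^*$. For $n=1$, this recovers the orders in $T$ that \cite{GLWY2022,Yi2023} obtained with other methods.
\end{remark}

\subsection{Dependence on the Model}
Theorem~\ref{th:exact} shows that a tighter model cannot improve the order of the worst case. For a time-invariant constraint, however, the plain model removes the term $T\psi(1/\alpha)$, and the linearized model does not. For $\theta\in(0,1]$ and $y=(y^{(1)},y^{(2)})$, consider on $\cK$ the instance
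\begin{equation}\label{eq:static}
f_t(y,z)=-z,\qquad g_t(y,z)=\max\{y^{(1)},-y^{(1)}\}+\theta\big(z-\tfrac18\big).
\end{equation}
Here the linearized model is understood to use the gradient of an active affine piece, with ties broken arbitrarily.

\begin{theorem}\label{th:model}
Let $\eps\le1/48$, $36\le\alpha\le T/(320n)$ and $\sigma>0$.
\begin{itemize}
\item[(i)] With the plain model, MALM has $\Vio\le4n+\sqrt{10T/\sigma}$ on every instance in $\cP_\eps$ whose constraints are time-invariant.
\item[(ii)] With the linearized model and $x_0=x^\circ$, MALM has $\Vio\ge T\psi(1/\alpha)/512$ on the instance (\ref{eq:static}) with $\theta=\max\{8\eps,\alpha^{-1/2}\}$, which belongs to $\cP_\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Write $g_t=g$. By (\ref{eq:dual}), $g^{(i)}(x_{t+n})\le(\lambda^{(i)}_{t+1}-\lambda_t^{(i)})/\sigma$. Each of the first $n$ rounds contributes at most $4$. Hence $\Vio\le4n+\|\lambda_{T-n}\|/\sigma$, and (\ref{eq:energy}) with $B\le5$ gives the claim.

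(ii) The instance lies in $\cP_\eps$ with $\widehat x=0$, and $x^\circ$ is feasible. The model $G_t$ is affine with gradient $(w_t,\theta)$, where now $w_t=\pm(1,0)$ and $\ip{w_t}{y_t}=|y_t^{(1)}|$. So (\ref{eq:class}) and (\ref{eq:malm-class}) hold with these gradients. Define $P$, $Z$ and $A$ as before. Then $\Vio=P+\theta Z$, and (\ref{eq:summed}) holds with $\bar x_t=x_t$ and $m=n$. In this case
\[
S\le\sum_{t\in[T]}\big(|y_t^{(1)}|+|y_{t+n}^{(1)}|\big)\le2P+n .
\]
Therefore $A\le2n+2\theta P$, which implies (\ref{eq:P}). The proof of Lemma~\ref{lem:fast} used only (\ref{eq:P}) and the identity $\Vio=P+\theta Z$. Thus (\ref{eq:alpha-term}) follows exactly as in Step~2 above.
\end{proof}

For example, take $\eps=0$, $\alpha=\sqrt{T/n}$, $\sigma\ge T$ and $T\ge320^2n$. Both models have regret $O(\sqrt{nT})$. On the instance (\ref{eq:static}), the violation is at most $4n+4$ for the plain model and at least $n^{1/4}T^{3/4}/512$ for the linearized model.

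\section{Conclusion}\label{sec:conclusion}
For small Slater margins and horizons that are long relative to the delay, we have determined the worst case of MALM up to absolute constants. The violation bound of \cite{LXZ2022} can be improved by a factor of order $\tau+1$, and by no more. In the range of regret budgets where Theorems~\ref{th:barrier} and~\ref{th:frontier}(i) both apply, MALM is order-optimal among all methods with prescribed stepsizes, even those whose multipliers know the future.

An improvement in that range must leave Definition~\ref{def:class}. Adapting the stepsize to the data is one way to do so. Another is to build the model from several past constraints, and it would be interesting to know how many must be kept to beat the exponent $3/4$ in a fixed dimension.

\appendix[Choice of the Rotation]
\begin{lemma}\label{lem:freq}
Let $\beta_1,\dots,\beta_n\ge0$ have sum $1$, and let $m=\sum_\ell\ell\beta_\ell$. There are $\omega\in[\pi/(2n),\pi/n]$ and $\gamma$ such that $w_t=(\cos\omega t,\sin\omega t)$ satisfies (\ref{eq:eigen}) for all integers $t$.
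\end{lemma}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. The identity in (\ref{eq:eigen}) says that $\gamma$ equals
\[
h(\omega):=e^{-\mathrm i\omega n}\sum_\ell\beta_\ell\big(e^{\mathrm i\omega\ell}-1\big)=\sum_\ell q_\ell\,(\sin\varphi_\ell+\mathrm i\cos\varphi_\ell),
\]
where $q_\ell=2\beta_\ell\sin(\omega\ell/2)$ and $\varphi_\ell=\omega(n-\ell/2)$. For $\omega\in[\pi/(2n),\pi/n]$ we have $\omega\ell/2\le\pi/2$. Hence
\[
\beta_\ell\ell/n\le q_\ell\le\pi\beta_\ell\ell/n,\qquad\pi/4\le\varphi_\ell\le\pi .
\]
At $\omega=\pi/(2n)$ all $\varphi_\ell\le\pi/2$, and at $\omega=\pi/n$ all $\varphi_\ell\ge\pi/2$. By continuity, $\sum_\ell q_\ell\cos\varphi_\ell=0$ for some $\omega$ in the interval. Then $\gamma=h(\omega)$ is real, and $\gamma\le\sum_\ell q_\ell\le\pi m/n$.

Let $k=\sqrt2-1=\tan(\pi/8)$. The function $\sin\varphi-k\cos\varphi=\sqrt{1+k^2}\sin(\varphi-\pi/8)$ is concave on $[\pi/4,\pi]$ and equals $k$ at both endpoints. Therefore
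\[
\gamma=\sum_\ell q_\ell(\sin\varphi_\ell-k\cos\varphi_\ell)\ge\frac{km}n\ge\frac{2m}{5n}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Zi2003} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{MJY2012} M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~2503--2528, 2012.

\bibitem{JHA2016} R.~Jenatton, J.~Huang, and C.~Archambeau, ``Adaptive algorithms for online convex optimization with long-term constraints,'' in \emph{Proc. ICML}, 2016.

\bibitem{CLG2017} T.~Chen, Q.~Ling, and G.~B. Giannakis, ``An online convex optimization approach to proactive network resource allocation,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~24, pp.~6350--6364, 2017.

\bibitem{CL2019} X.~Cao and K.~J.~R. Liu, ``Online convex optimization with time-varying constraints and bandit feedback,'' \emph{IEEE Trans. Automat. Control}, vol.~64, no.~7, pp.~2665--2680, 2019.

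\bibitem{NY2017} M.~J. Neely and H.~Yu, ``Online convex optimization with time-varying constraints,'' arXiv:1702.04783, 2017.

\bibitem{GLWY2022} H.~Guo, X.~Liu, H.~Wei, and L.~Ying, ``Online convex optimization with hard constraints: towards the best of two worlds and beyond,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{Yi2023} X.~Yi \emph{et al.}, ``Distributed online convex optimization with adversarial constraints: reduced cumulative constraint violation bounds under Slater's condition,'' preprint, 2023.

\bibitem{SV2024} A.~Sinha and R.~Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{YLL2026} K.~Yu, J.~Lee, and D.~Lee, ``Constrained online convex optimization without Slater's condition,'' arXiv:2606.31480, 2026.

\bibitem{CZP2021} X.~Cao, J.~Zhang, and H.~V. Poor, ``Constrained online convex optimization with feedback delays,'' \emph{IEEE Trans. Automat. Control}, vol.~66, no.~11, pp.~5049--5064, 2021.

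\bibitem{WLDBA2021} J.~Wang, B.~Liang, M.~Dong, G.~Boudreau, and H.~Abou-zeid, ``Delay-tolerant constrained OCO with application to network resource allocation,'' arXiv:2105.04005, 2021.

\bibitem{LXZ2022} H.~Liu, X.~Xiao, and L.~Zhang, ``Augmented Lagrangian methods for time-varying constrained online convex optimization,'' arXiv:2205.09571, 2022.

\bibitem{VS2025} R.~Vaze and A.~Sinha, ``$O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization,'' preprint, 2025.

\bibitem{BMV2026} H.~Balasundaram, K.~K. Mahendran, and R.~Vaze, ``Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization (COCO),'' arXiv:2607.10808, 2026.

\bibitem{AD2019} H.~Asi and J.~C. Duchi, ``Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity,'' \emph{SIAM J. Optim.}, vol.~29, no.~3, pp.~2257--2290, 2019.

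\bibitem{Ro1976} R.~T. Rockafellar, ``Augmented Lagrangians and applications of the proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol.~1, no.~2, pp.~97--116, 1976.

\bibitem{WO2002} M.~J. Weinberger and E.~Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inform. Theory}, vol.~48, no.~7, pp.~1959--1976, 2002.
\end{thebibliography}

\end{document}
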